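# Good and bad news on the affine invariant test for multivariate reflected symmetry under heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test of Henze, Klar and Meintanis for reflected symmetry about an unknown center standardizes the data by their covariance matrix. Its level has been established under four moments, and its consistency under two. We determine how many moments it really needs. For the level, the answer is $6/5$ in dimension one and $14/11$ in every higher dimension, and both exponents are sharp. If the distribution has a positive tail index, no further moment condition is needed. For consistency, the order 2 cannot be lowered. Against a mixture of a normal and a stable law, the limit power jumps from the nominal level to one at the stable index $\sqrt2$.

## 1 Introduction

Let $X,X_1,X_2,\ldots$ be i.i.d. random vectors with a Lebesgue density on $\mathbb R^d$, $d\ge1$. The hypothesis of reflected symmetry about an unknown center is

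$$H_0:\quad X-\mu\overset{\mathcal D}{=}\mu-X\ \text{ for some }\mu\in\mathbb R^d .$$

Henze, Klar and Meintanis [7] proposed an affine invariant permutation test of $H_0$, the HKM-test. They justified its level if $\mathbb E\|X\|^4<\infty$ and proved consistency if $\mathbb E\|X\|^2<\infty$. Henze and Mayer [8] obtained its limit law under alternatives with four moments. The recent bootstrap test for reflections in [4] also assumes four moments under the hypothesis.

The hypothesis itself involves no moments, and the HKM-test can be computed for any data. What does the test do if the covariance matrix by which it standardizes does not exist? The following table gives the answer in terms of $\mathbb P(\|X\|>x)$. Here, $g$ is any function that tends to infinity.

| Property | Guaranteed by | Not guaranteed by |
|---|---|---|
| asymptotic level, $d=1$ | $O(x^{-6/5})$ | $O(g(x)x^{-6/5})$ |
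| asymptotic level, $d\ge2$ | $O(x^{-14/11})$ | $O(g(x)x^{-14/11})$ |
| consistency, $d\ge 1$ | $o(x^{-2})$ | $O(x^{-2})$ |

The closest earlier work on scaled residuals without moments seems to be that of Csörgő [5], who showed that the BHEP test for normality is consistent against every alternative. The last line of the table shows that the HKM-test differs in this respect. Conditioning on a symmetric sample up to signs is a classical device. Cavaliere, Georgiev and Taylor [3] use random signs to bootstrap a mean under infinite variance, and Cavaliere and Georgiev [2] prove bootstrap validity when the limit distribution is random but continuous. In our problem, that limit may have atoms, and the level then depends on terms that vanish in the limit. These terms produce the exponents $6/5$ and $14/11$.

Section 2 recalls the test. Sections 3 and 4 treat its level and its consistency, and Section 5 presents an example. The proofs are collected in Section 6.

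## 2 The HKM-test

Let $n\ge d+1$. Write $\overline X_n$ for the sample mean, $S_n=n^{-1}\sum_j(X_j-\overline X_n)(X_j-\overline X_n)^\top$, and $Y_j=S_n^{-1/2}(X_j-\overline X_n)$. Fix the tuning parameter $a>0$, and put $\beta=1/(2a)$ and $\gamma=\mathrm N(0,\beta \mathrm I_d)$. The inner product and the norm of $\mathcal L^2=L^2(\gamma)$ are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\gamma$. For vectors and matrices, $\|\cdot\|$ is the Euclidean and the spectral norm, respectively.

Let $U=(U_1,\dots,U_n)$ consist of independent uniform signs that are independent of the data, and put

$$W_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\sin(t^\top Y_j),\qquad
W_n^P(t)=\frac1{\sqrt n}\sum_{j=1}^nU_j\Big\{\sin(t^\top Y_j)-\frac{t^\top Y_j}n\sum_{k=1}^n\cos(t^\top Y_k)\Big\}.$$

Apart from the common factor $(\pi/a)^{d/2}$, the test statistic and the permutation statistic of [7] are

$$T_n=\|W_n\|_\gamma^2,\qquad T_n^P=\|W_n^P\|_\gamma^2 .$$

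Both are affine invariant. Let $\mathbb P^*$ and $\mathbb E^*$ refer to $U$, given the data, and let $c_n(\alpha)$ be the smallest $c$ with $\mathbb P^*(T_n^P>c)\le\alpha$. The test rejects if $T_n>c_n(\alpha)$ or, equivalently, if the p-value $\pi_n=\mathbb P^*(T_n^P\ge T_n)$ is at most $\alpha$.

## 3 Behavior under the hypothesis

Put $p_1=6/5$, and $p_d=14/11$ for $d\ge2$.

**Theorem 3.1.** *Suppose that $H_0$ holds and that either*

(i) *$\mathbb P(\|X\|>x)=O(x^{-p_d})$ as $x\to\infty$, or*

(ii) *$\log\mathbb P(\|X\|>x)/\log x\to-\nu$ for some $\nu\in(0,\infty)$.*

*Then $\mathbb P(\pi_n\le\alpha)\to\alpha$ for each $\alpha\in(0,1/2)$.*

Condition (i) holds if $\mathbb E\|X\|^{p_d}<\infty$. Condition (ii) covers all multivariate $t$-distributions, including the Cauchy distribution.

The next result shows where the exponent $6/5$ comes from.

**Proposition 3.2.** *Let $d=1$. For each $n$, let $X_2,\dots,X_n$ be independent, symmetric about $0$ and bounded by $\varrho_n$, and let $X_1=x_n$, where $|x_n|/(\varrho_nn^{5/6})\to\infty$. Then $\pi_n\to0$ in probability.*

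**Theorem 3.3.** *Let $g(x)\to\infty$ as $x\to\infty$.*

(a) *If $d=1$, there is a symmetric density with $\mathbb P(|X|>x)=O(g(x)x^{-6/5})$ such that $\limsup\mathbb P(\pi_n\le\alpha)\ge1/\mathrm e$ for every $\alpha>0$.*

(b) *If $d\ge2$ and $\alpha\in\{0.05\cdot2^{-j}:j=0,1,\dots\}$, there is a symmetric density with $\mathbb P(\|X\|>x)=O(g(x)x^{-14/11})$ such that $\limsup\mathbb P(\pi_n\le\alpha)>\alpha$.*

(c) *If $d=1$ and $X$ is symmetric about $0$ with $\mathbb P(|X|>x)=1/\log x$ for $x\ge\mathrm e$, then $\mathbb P(\pi_n\le\alpha)\to1$ for every $\alpha>0$.*

Thus, $p_d$ is the smallest moment order that guarantees the level of the 5% test. The mechanism behind (b) does not exist on the line: outliers cancel in one direction, while they dominate the statistic in another. A small margin removes all these failures; a similar device appears in [1].

**Proposition 3.4.** *If $\sqrt n\,\varepsilon_n\to\infty$, then $\limsup_n\sup\mathbb P(T_n>c_n(\alpha)+\varepsilon_n)\le\alpha$, where the supremum is over all densities satisfying $H_0$.*

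## 4 Behavior under fixed alternatives

**Theorem 4.1.** *Let $\alpha\in(0,1)$.*

(a) *If $H_0$ fails and $\mathbb E[\|X\|^2\mathbf 1\{\|X\|\le x\}]=o(\log x)$, then $\mathbb P(\pi_n\le\alpha)\to1$. This applies if $\mathbb P(\|X\|>x)=o(x^{-2})$.*

(b) *For each $d$, there is a density violating $H_0$ with $\mathbb P(\|X\|>x)=O(x^{-2})$ and $\mathbb P(\pi_n\le\alpha)\to\alpha$.*

The truncated second moment in (b) is $O(\log x)$, so both conditions in (a) are sharp. Part (a) also holds for the test of Proposition 3.4 if $\varepsilon_n$ is bounded.

## 5 Example

Let $d=1$ and $1<\nu<2$. With probability $1/2$ each, let $X$ be distributed as $\mathrm N(1,2)$ or as $Z-1$, where $Z$ has the characteristic function $\exp(-|u|^\nu)$. Then $\mathbb EX=0$ and

$$\mathbb E\sin(uX)=\tfrac12\big(\mathrm e^{-u^2}-\mathrm e^{-|u|^\nu}\big)\sin u, \tag{5.1}$$

so $X$ is not symmetric about any point.

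**Proposition 5.1.** *For each $\alpha\in(0,1)$, the power against this alternative tends to $1$ if $\nu>\sqrt2$ and to $\alpha$ if $\nu<\sqrt2$.*

## 6 Proofs

For functions of $t$, order symbols refer to $\|\cdot\|_\gamma$. We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ if also $y\lesssim x$.

### Reduction to a quadratic form in signs

Assume $H_0$ with $\mu=0$. Put

$$M=\frac1n\sum_jX_jX_j^\top,\quad H=M^{-1/2},\quad s=\|M\|^{1/2},\quad Z_j=HX_j,\quad R(t)=\frac1n\sum_j\cos(t^\top Z_j),$$

so that $n^{-1}\sum_jZ_jZ_j^\top=\mathrm I_d$. Let $v(z)$ be the function $t\mapsto\sin(t^\top z)-R(t)t^\top z$. For a sign vector $u$, define

$$V(u)=\frac1{\sqrt n}\sum_ju_jv(Z_j),\quad \zeta(u)=\frac1{\sqrt n}\sum_ju_jZ_j,\quad \Gamma(u)=\frac1{\sqrt n}\sum_ju_j\{\cos(t^\top Z_j)-R(t)\}.$$

Put $F(u)=\|V(u)\|_\gamma^2$ and $\mathbf 1=(1,\dots,1)$. Let $\mathcal F$ be the $\sigma$-field generated by the unordered pairs $\{X_j,-X_j\}$, $j\le n$. Given $\mathcal F$, the variables $F(\mathbf 1)$ and $F(U)$ have the same law. Denote by $r(\alpha)$ the smallest $r$ with $\mathbb P^*(F(U)>r)\le\alpha$.

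Let $\psi(z)=1-\exp(-\beta\|z\|^2/2)\asymp\min(\|z\|^2,1)$, and put

$$\psi_j=\psi(Z_j),\qquad N_k=\sum_j\psi_j^k,\qquad q=\frac{N_1}n,\qquad \delta=\frac{1+\sqrt{N_2}}n\le\frac2{\sqrt n}.$$

Elementary estimates give

$$1-\cos(t^\top z)\lesssim(1+\|t\|^2)\psi(z),\qquad 0\le1-R(t)\lesssim(1+\|t\|^2)q,\qquad \|v(z)\|_\gamma\lesssim(\psi(z)+q)\|z\|, \tag{6.1}$$

$$\mathbb E^*\|V(U)+t^\top\zeta(U)\|_\gamma^2\lesssim q. \tag{6.2}$$

Gaussian integration yields

$$\int t\,v(z)\,\mathrm d\gamma=\beta\,(Q-\psi(z)\mathrm I_d)z,\qquad
Q:=\frac1\beta\int tt^\top(1-R)\,\mathrm d\gamma=q\mathrm I_d+\frac\beta n\sum_j(1-\psi_j)Z_jZ_j^\top. \tag{6.3}$$

Since $y\mathrm e^{-y}\le1-\mathrm e^{-y}$, we have $q\mathrm I_d\le Q\le3q\mathrm I_d$.

**Lemma 6.1.** *Uniformly over all symmetric distributions, and up to a common orthogonal change of $t$,*

$$W_n=V(\mathbf 1)+O_{\mathbb P}(1/n),\qquad W_n^P=V(U)-n^{-1/2}\,t^\top\zeta(\mathbf 1)\,\Gamma(U)+O_{\mathbb P}(1/n).$$

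*Consequently, $T_n=F(\mathbf 1)+O_{\mathbb P}(1/n)$ and $T_n^P=F(U)+O_{\mathbb P}(\delta)$.*

*Proof.* The mean $\overline Z$ of the $Z_j$ satisfies $\mathbb E\|\overline Z\|^2=d/n$. By affine invariance, we may use the scaled residuals of the $Z_j$. These are $\kappa(Z_j-\overline Z)$, where $\kappa=(\mathrm I_d-\overline Z\,\overline Z^\top)^{-1/2}=\mathrm I_d+O_{\mathbb P}(1/n)$.

First omit $\kappa$. Put $\varphi=t^\top\overline Z$, $\Sigma(u)=n^{-1/2}\sum u_j\sin(t^\top Z_j)$ and $\widetilde U=n^{-1/2}\sum U_j$. The two processes then equal $\Sigma(\mathbf 1)\cos\varphi-R\sqrt n\sin\varphi$ and

$$\Sigma(U)\cos\varphi-(\Gamma(U)+R\widetilde U)\sin\varphi-\big(R\cos\varphi+n^{-1/2}\Sigma(\mathbf 1)\sin\varphi\big)\big(t^\top\zeta(U)-\widetilde U\varphi\big).$$

Given $\mathcal F$, the second moments of $\Sigma(\mathbf 1),\Sigma(U),\Gamma(U),R$, of their gradients in $t$, and of $\zeta(U),\widetilde U$ are bounded in terms of $d$ only. Expanding $\cos\varphi$ and $\sin\varphi$ gives the two formulae, even in $L^2(\gamma')$, where $\gamma'=\mathrm N(0,4\beta\mathrm I_d)$.

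Restoring $\kappa$ replaces $t$ by $\kappa t$. The image of $\gamma$ under any symmetric matrix between $\mathrm I_d$ and $2\mathrm I_d$ is at most $2^d\gamma'$. Hence the remainders stay $O_{\mathbb P}(1/n)$, and the gradient bounds show that the main terms change by $O_{\mathbb P}(1/n)$. Finally, $V(\mathbf 1)$ and $V(U)$ are $O_{\mathbb P}(1)$, and (6.1) gives $\mathbb E^*\int\|t\|^2\Gamma(U)^2\mathrm d\gamma\lesssim N_2/n$. ∎

**Lemma 6.2.** *Let $E_n\in\mathcal F$. Suppose that, for each $K$ and each $\alpha'$ near $\alpha$,*

$$\mathbf 1_{E_n}\,\mathbb P^*\big(|F(U)-r(\alpha')|\le K\delta\big)\to0\quad\text{in probability.} \tag{6.4}$$

*Then $\mathbb P(\{\pi_n\le\alpha\}\cap E_n)-\alpha\mathbb P(E_n)\to0$.*

*Proof.* Fix $\varepsilon>0$. By Lemma 6.1, there is a $K$ such that, outside an event of probability $\varepsilon$, we have $|T_n-F(\mathbf 1)|\le K\delta$ and $\mathbb P^*(|T_n^P-F(U)|>K\delta)\le\varepsilon$. There,

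$$r(\alpha+\varepsilon)-K\delta\le c_n(\alpha)\le r(\alpha-\varepsilon)+K\delta. \tag{6.5}$$

Thus, rejection implies $F(\mathbf 1)>r(\alpha+\varepsilon)-2K\delta$, and it is implied by $F(\mathbf 1)>r(\alpha-\varepsilon)+2K\delta$. On $E_n$, these two events have probabilities $\alpha\pm\varepsilon+o_{\mathbb P}(1)$ given $\mathcal F$, by (6.4). Let $\varepsilon\to0$. ∎

**Proof of Proposition 3.4.** The constant $K$ in (6.5) does not depend on the distribution, and eventually $\varepsilon_n\ge2K\delta$. Outside an event of probability $\varepsilon$, rejection therefore implies $F(\mathbf 1)>r(\alpha+\varepsilon)$. This has probability at most $\alpha+\varepsilon$. ∎

### Anti-concentration

We use two known inequalities with absolute constants $C$. By Esseen [6], for real $w_j$ and $\eta>0$,

$$\sup_x\mathbb P\Big(\Big|\sum_jU_jw_j-x\Big|\le\eta\Big)\le C\Big(\sum_j\min(w_j^2/\eta^2,1)\Big)^{-1/2}. \tag{6.6}$$

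The second is due to Razborov and Viola [10]; see [9, Theorem 1.3]. Suppose a multilinear quadratic polynomial in independent uniform signs has $r$ disjoint pairs of variables whose coefficients have modulus at least $\eta$. Then it falls into a given open interval of length $\eta$ with probability at most $Cr^{-1/16}$.

Let $\Pi$ be the orthogonal projection of $\mathcal L^2$ onto the linear functions.

**Lemma 6.3.** *Fix $c>0$. Let $f_j\in\mathcal L^2$, $\eta>0$ and $J\subset\{1,\dots,n\}$ depend on $n$. If $\|\Pi f_j\|_\gamma\ge c\|f_j\|_\gamma$ for $j\in J$ and $\sum_{j\in J}\min(\|f_j\|_\gamma^2/\eta,1)\to\infty$, then*

$$\sup_x\mathbb P\Big(\Big|\big\|\textstyle\sum_{j=1}^nU_jf_j\big\|_\gamma^2-x\Big|\le\eta\Big)\to0 .$$

*Proof.* The set $J$ contains an unboundedly growing number of disjoint blocks on each of which $\sigma^2:=\sum\|f_j\|_\gamma^2\ge\eta$. A block sum $b=\sum U_jf_j$ satisfies $\mathbb E\|\Pi b\|_\gamma^2\ge c^2\sigma^2$ and $\mathbb E\|b\|_\gamma^4\le3\sigma^4$. Put $c_1=c^6/48$, and call the block good if $\|b\|_\gamma^2\ge c_1\eta$ and $\|\Pi b\|_\gamma^2\ge c_1\|b\|_\gamma^2$. By the Paley–Zygmund and Markov inequalities, each block is good with probability at least $c^4/24$, independently of the others.

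The Gram matrix of any $l=\lceil2d/c_1\rceil$ normalized good block sums has an eigenvalue of at least $lc_1/d$. It thus has an off-diagonal entry of modulus at least $c_1/(2d)$. Hence the number of disjoint pairs of blocks with $|\langle b,b'\rangle|\ge c_1^2\eta/(2d)$ tends to infinity in probability. Multiplying each block by a further independent sign does not change the law of the sum. Condition on $U$ and apply the Razborov–Viola inequality to these new signs. ∎

For a polynomial $f$, let $|f|_\infty$ be the largest modulus of its coefficients.

**Lemma 6.4.** *Almost surely, for each $\eta>0$ there is an $\varepsilon>0$ such that, for all large $n$ and all polynomials $f\ne0$ of degree at most 3, at most $\eta n$ indices $j\le n$ satisfy $|f(X_j)|\le\varepsilon|f|_\infty$.*

*Proof.* The empirical distributions converge weakly to $\mathbb P^X$ almost surely. If the claim failed on this event, a subsequence of normalized offending polynomials would converge to some $f\neq0$ with $\mathbb P(f(X)=0)\ge\eta$. This is impossible, since $X$ has a density. ∎

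Applied to $f(x)=\|Hx\|^2$, the lemma gives

$$q\gtrsim\min(\|H\|^2,1). \tag{6.7}$$

The next lemma is the core of the proof of Theorem 3.1.

**Lemma 6.5.** *For almost every sample sequence, $\mathbb P^*(|F(U)-r(\alpha)|\le K\delta)\to0$ for all $K$ and all $\alpha\in(0,1/2)$, along each subsequence on which one of the following conditions holds:*

(A) *$s=O(n^{1/3})$ if $d=1$, and $s=O(n^{2/7})$ if $d\ge2$;*

(B) *the number of indices with $\|Z_j\|^2\ge\sqrt n$ tends to infinity;*

(C) *$N_3/(n\delta)\to\infty$.*

*Proof.* Fix a sample sequence for which the empirical distributions converge weakly and $n^{-1}\sum\|X_j\|^2\to\mathbb E\|X\|^2\le\infty$. We pass freely to further subsequences. Put $D=n\delta=1+\sqrt{N_2}$.

*Step 1: condition (C).* For $\varepsilon\le1/4$, call $j$ bad if $|\psi_j-\lambda|<\varepsilon\psi_j$ for some eigenvalue $\lambda$ of $Q$. Bad indices satisfy $\psi_j<4q$.

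For small $\varepsilon$, at most $n/256$ indices are bad. Indeed, at most $nd/b^2$ indices have $\|Z_j\|>b$. Each remaining bad index satisfies $|\|HX_j\|^2-\rho^2|\le C_b\varepsilon\rho^2$, where $\rho$ is the radius at which $\psi$ equals $\lambda$. Lemma 6.4 applies to the at most $d$ polynomials $\|Hx\|^2-\rho^2$.

Let $J$ consist of the indices that are not bad and satisfy $\psi_j\ge q/2$. Since $nq^3\le N_3$, the bad indices contribute at most $N_3/4$ to $N_3$, and those with $\psi_j<q/2$ at most $N_3/8$. Hence $\sum_J\psi_j^3\ge N_3/2$. By (6.1) and (6.3),

$$\|\Pi v(Z_j)\|_\gamma\asymp\|v(Z_j)\|_\gamma\asymp\psi_j\|Z_j\|\gtrsim\psi_j^{3/2},\qquad j\in J. \tag{6.8}$$

Under (C), Lemma 6.3 with $f_j=v(Z_j)/\sqrt n$ and $\eta=K\delta$ gives the assertion.

*Step 2: consequences of $N_3=O(D)$.* We may now assume this bound. From $N_2^2\le N_1N_3$ and $N_1\gtrsim1$ we get $D^3\lesssim N_1=nq$. Thus $nq^3\le N_3\lesssim(nq)^{1/3}$. Together with (6.7), this gives

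$$D^3\lesssim nq,\qquad \|H\|^2\lesssim q\lesssim n^{-1/4}. \tag{6.9}$$

Under (B), the indices with $\|Z_j\|^2\ge\sqrt n$ therefore belong to $J$. Since $D\le2\sqrt n$, Lemma 6.3 applies again.

It remains to treat (A). By (6.9), $s\to\infty$, which forces $\mathbb E\|X\|^2=\infty$. Therefore

$$qs^2\gtrsim\frac1n\sum_j\min(\|X_j\|^2,s^2)\to\infty. \tag{6.10}$$

*Step 3: linearization.* Let $L=\{j:\|Z_j\|\le1\}$. Write $V(U)=A+B$, where $B$ collects the terms with $j\in L$. By (6.1), $\mathbb E^*\|B\|_\gamma^2\lesssim N_3/n=O(\delta)$, whence

$$F(U)=\|A\|_\gamma^2+2\sum_{j\in L}U_jw_j+O_{\mathbb P}(\delta),\qquad w_j=n^{-1/2}\langle A,v(Z_j)\rangle. \tag{6.11}$$

Moreover, (6.2) shows that $A=-t^\top\zeta(U)+o_{\mathbb P}(1)$ and $F(U)=\beta\|\zeta(U)\|^2+o_{\mathbb P}(1)$.

There is an absolute $c_0>0$ with $\mathbb P^*(\|\zeta(U)\|\le c_0)\le1/2$. To see this, consider the first coordinate, whose squared coefficients sum to one. If a coefficient exceeds $c_0$ in modulus, flip its sign; otherwise use (6.6). Since $\alpha<1/2$, it follows that $r(\alpha)$ stays away from zero.

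We now condition on the signs outside $L$. By (6.6) and (6.11), it suffices to prove

$$\sum_{j\in L}\min(w_j^2/\delta^2,1)\to\infty \tag{6.12}$$

for each deterministic sequence $A=-t^\top\zeta_0+o(1)$ with $\|\zeta_0\|\asymp1$.

*Step 4: (6.12) holds if $q/(s\delta)\to\infty$.* Consider the cubic polynomial

$$f(x)=\big\langle A,\ (1-R)\,t^\top Hx-(t^\top Hx)^3/6\big\rangle .$$

Its linear part has the coefficient vector $H(-\beta Q\zeta_0+o(q))$, so $|f|_\infty\gtrsim q/s$. For bounded $x$, (6.9) and $s=O(n^{1/3})$ give

$$\langle A,v(Hx)\rangle-f(x)=O(\|H\|^5)=O(q^{5/2})=o(q/s).$$

By Lemma 6.4, at least $n/2$ indices $j\in L$ satisfy $|w_j|\gtrsim q/(s\sqrt n)$. This proves the claim.

*Step 5: $d\ge2$.* By (6.9), (6.10) and (A),

$$\frac q{s\delta}=\frac{nq}{sD}\gtrsim\frac{(nq)^{2/3}}s=(qs^2)^{2/3}\,\frac{n^{2/3}}{s^{7/3}}\to\infty .$$

*Step 6: $d=1$.* Let $L'=\{j\in L:\psi_j\ge4q\}$. Since $\zeta_0$ and $Z_j$ are scalars, (6.1) and (6.3) give $|w_j|\gtrsim\psi_j^{3/2}/\sqrt n$ on $L'$. Put $\vartheta^3=D^2/n$. If $\sum_{L'}\min(\psi_j^3/\vartheta^3,1)\to\infty$, then (6.12) holds. So assume that this sum is bounded, and split $N_2$ into four parts.

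- Only boundedly many $j\in L'$ have $\psi_j>\vartheta$. They contribute $O(1)$.
- The other $j\in L'$ contribute $O(\vartheta^3/q)=O(D^2/(nq))=O(1)$.
- The indices outside $L$ contribute $O(N_3)=O(D)$.
- The indices with $\psi_j<4q$ contribute at most $4nq^2$.

Hence $D\lesssim1+q\sqrt n$. Now (6.10) and (A) yield

$$\frac q{s\delta}\gtrsim\min\Big(qs^2\,\frac n{s^3},\ \frac{\sqrt n}s\Big)\to\infty,$$

and Step 4 applies. ∎

**Proof of Theorem 3.1.** Under (i), truncation at a large multiple of $n^{1/p_d}$ gives $\sum\|X_j\|^2=O_{\mathbb P}(n^{2/p_d})$. Thus $s=O_{\mathbb P}(n^{1/p_d-1/2})$, and the exponent equals $1/3$ or $2/7$. Apply Lemma 6.5 (A) and Lemma 6.2 on the events $\{s\le Cn^{1/p_d-1/2}\}$, and let $C\to\infty$.

Under (ii), we may assume $\nu<2$, since otherwise (i) holds. The same truncation gives $ns^2=o_{\mathbb P}(n^{2/\nu+1/4})$. The number of indices with $\|X_j\|^2>n^{2/\nu-1/4}$ tends to infinity in probability. With probability tending to one, they all satisfy $\|Z_j\|^2\ge\|X_j\|^2/s^2\ge\sqrt n$. Apply Lemma 6.5 (B) and Lemma 6.2. ∎

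### Sharpness

**Proof of Proposition 3.2.** Assume $x_n>0$. Then $S_n\sim x_n^2/n$, $y:=Y_1\sim\sqrt n$ and $\max_{j\ge2}|Y_j|=o(n^{-1/3})$. For $j\ge2$, write $Y_j=-y/(n-1)+\epsilon_j$, so that $\sum_{j\ge2}\epsilon_j=0$. Independence and symmetry give

$$\sum_{j\ge2}\epsilon_j^3=O_{\mathbb P}(\sqrt n\,\varrho_n^3S_n^{-3/2})=o_{\mathbb P}(n^{-1/2}).$$

With $\tau^2=n^{-1}\sum_{j\ge2}Y_j^2$, it follows that $\sum_{j\ge2}Y_j^3=-3y\tau^2+2y/n+o_{\mathbb P}(n^{-1/2})$. Taylor expansion yields

$$\sqrt n\,W_n=\sin(ty)-ty+t^3\Big(\frac{y\tau^2}2-\frac y{3n}\Big)+o_{\mathbb P}(n^{-1/2}),$$

$$\frac1n\sum_k\cos(tY_k)=1-\frac{1-\cos(ty)}n-\frac{t^2\tau^2}2+o(n^{-4/3}).$$

Each summand of $\sqrt n\,W_n^P$ with $j\ge2$ has norm $o(1/n)$. Therefore

$$\sqrt n\,U_1W_n^P=\sin(ty)-ty+\frac{t^3y\tau^2}2+\frac{ty(1-\cos(ty))}n+o_{\mathbb P}(n^{-1/2}).$$

Thus $n(U_1W_n^P-W_n)=t^3/3+t-t\cos(ty)+o_{\mathbb P}(1)$, while $U_1W_n^P+W_n\to-2t$. Taking the inner product gives $n(T_n^P-T_n)\to-2(\beta^2+\beta)<0$ in probability. ∎

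**Proof of Theorem 3.3.** For (c), the logarithm of the ratio of the two largest $|X_j|$ has exact order $n$ in probability. Apply Proposition 3.2 conditionally on the absolute values.

For (a) and (b), we build the distribution in stages. Stage 0 is uniform on the unit ball and receives all mass not used later. At stage $i\ge1$, let $\varrho\ge1$ bound the norm on all earlier stages, and put $h=i\varrho^3$. Choose $n=n_i$ so large that

$$n_i\ge n_{i-1}^7,\qquad h\le\log n,\qquad g(x)\ge h^2\ \text{ for }x\ge n^{11/14},$$

starting from a large $n_0$. Stage $i$ consists of the following symmetric pairs of atoms.

- If $d=1$, it puts mass $1/n$ on $\pm hn^{5/6}$.
- If $d\ge2$, it puts mass $\lambda_l/n$ on $\pm hn^{11/14}\mathrm e_l$ for $l=1,\dots,d$ (the *outliers*), and mass $n^{-3/7}$ on $\pm n^{3/14}\mathrm e_2$ (the *moderate points*).

Here, the $\mathrm e_l$ are the unit vectors, and the constants $\lambda_l\le1$ are chosen below. Each atom is spread uniformly over a small ball.

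The masses decay geometrically at least, and the moderate points contribute only $O(x^{-2})$ to the tail. The stated tail bounds follow. We consider samples of size $n=n_i$. With probability tending to one, they contain no point from a later stage.

(a) With probability tending to $1/\mathrm e$, exactly one observation comes from stage $i$. Proposition 3.2 then applies.

(b) Write $\alpha=1.6\cdot2^{-k}$, where $k\ge5$. The numbers $k_l$ of outliers on the axes are asymptotically independent and Poisson$(\lambda_l)$. There are $(1+o_{\mathbb P}(1))n^{4/7}$ moderate points. We call the remaining observations the *bulk*, and condition on $(k_1,\dots,k_d)$.

If some $k_l=0$, then $\|H\|\gtrsim1/\varrho\ge1/\log n$. By (6.7) and $N_3\ge nq^3$, condition (C) holds. The conditional rejection probability thus tends to $\alpha$.

Now let all $k_l\ge1$. By uniform continuity on a compact set, we can choose the balls so small that moving the observations of stage $i$ to their centers changes $T_n$ and $T_n^P$ by at most $1/n$. We make this move. It preserves sign symmetry, so Lemmas 6.1 and 6.2 remain applicable. Put

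$$\sigma=hn^{2/7},\qquad\theta=n^{-1/14}/h,\qquad\omega=(\varrho/\sigma)^2\le n^{-4/7},\qquad\delta_0=n^{-6/7}/h^2 .$$

Then $M=\sigma^2(\operatorname{diag}(k_l)+O(\omega))$. Moderate points have $Z_j=\pm\theta k_2^{-1/2}(\mathrm e_2+O(\omega))$, and bulk points have $\|Z_j\|^2=O(\omega)$. It follows that

$$q=O(\omega),\qquad\delta\asymp\delta_0,\qquad\omega^{3/2}+1/n=o(\delta_0).$$

Write $V(U)=A+B$, where $A$ now collects the outliers. By (6.1), $\mathbb E^*\|B\|_\gamma^2\lesssim n^{-3/7}\theta^6+\omega^3=o(\delta_0)$. Let $m_l$ be the sum of the signs of the outliers $U_jX_j$ on the $l$-th axis, and put $m=(m_1,\dots,m_d)^\top$ and $\zeta_0=\sigma Hm$. Then

$$A=-R\,t^\top\zeta_0+n^{-1/2}\sum_{\text{outliers}}U_j\sin(t^\top Z_j)=-t^\top\zeta_0+O(n^{-1/2}), \tag{6.13}$$

and $F(U)=\beta\Phi(m)+o_{\mathbb P}(1)$, where $\Phi(m)=\sum_l m_l^2/k_l$. For a moderate point, (6.3) gives

$$\langle A,v(Z_j)\rangle=\beta\psi_j\,\zeta_0^\top Z_j+O(\omega\theta). \tag{6.14}$$

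*Configurations with the correct level.* If $m_2\ne0$, then (6.14) has exact order $\theta^3$. The moderate points make the sum in (6.12) at least of order $\min(n^{4/7},n^{6/7}h^{-2})$. By (6.6), given such an $m$, the probability that $F(U)$ lies in any interval of length $2K\delta$ tends to zero uniformly. Hence (6.4) holds if $k_2=1$.

It also holds if $2^{d-\sum k_l}>\alpha$. Indeed, $\Phi$ attains its maximum with probability $2^{d-\sum k_l}$, so the relevant quantiles then correspond to this maximum, where $m_2\neq0$. In both cases, the conditional rejection probability tends to $\alpha$.

*The configuration $(k,2,1,\dots,1)$.* Call $m$ *top* if $|m_1|=k$ and $m_2\ne0$, and *middle* if $|m_1|=k$ and $m_2=0$. Each type has probability $2^{-k}$. They give the largest and the second largest value of $\Phi$. Let $m'$ be the observed pattern, which belongs to $U=\mathbf 1$. If $m'$ is top, then $\pi_n\le2^{-k}+o_{\mathbb P}(1)$, and the test rejects.

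Let $m$ be middle. By (6.1) and (6.14), $\langle A,v(Z_j)\rangle=O(\omega\|Z_j\|)$ for all moderate and bulk points. So $\langle A,B\rangle=O_{\mathbb P}(\omega^{3/2})=o_{\mathbb P}(\delta_0)$. Furthermore, (6.13) gives

$$\|A\|_\gamma^2=\beta\,\zeta_0^\top(\mathrm I_d-2Q)\zeta_0+O(1/n).$$

The law of the bulk is invariant under sign changes of single coordinates. The off-diagonal entries of $\sigma H$ and, by (6.3), of $Q$ are therefore $O_{\mathbb P}(\omega n^{-1/2}+\omega^2)=o_{\mathbb P}(1/n)$. Thus $\|A\|_\gamma^2$ is the same for all middle patterns, up to $O_{\mathbb P}(1/n)$. If both $m$ and $m'$ are middle, it follows that $F(U)-F(\mathbf 1)=o_{\mathbb P}(\delta_0)$.

The comparison is then decided by the second term of $W_n^P$ in Lemma 6.1. Let $G$ be the standardized sum of the $U_j$ over the moderate points. It is asymptotically standard normal and independent of $m$. The bulk and the outliers contribute $O_{\mathbb P}(\omega+n^{-1/2})$ to $\Gamma(U)$, so

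$$n^{-1/2}\Gamma(U)=\delta_0\big(-t_2^2G/4+o_{\mathbb P}(1)\big),$$

also after multiplication by $\|t\|$. Since $V(U)=-t^\top\zeta_0+o_{\mathbb P}(1)$ and $\zeta(\mathbf 1)=\sigma Hm'+o_{\mathbb P}(1)$, Lemma 6.1 yields

$$T_n^P-T_n=\delta_0\big(-\tfrac12\beta^2\chi G+o_{\mathbb P}(1)\big),\qquad\chi=\sum_lm_lm_l'/k_l .$$

Among the middle patterns, $\chi$ is $\pm k$ plus a sum of $d-2$ independent signs. By unimodality, it vanishes with probability at most $1/(k+1)\le1/6$. Consequently, if $m'$ is middle,

$$\pi_n\le2^{-k}\big(1+\tfrac12+\tfrac1{12}\big)+o_{\mathbb P}(1).$$

As $19/12<1.6$, the test rejects again. In this configuration, the limit inferior of the conditional rejection probability is at least $2^{1-k}=1.25\,\alpha$.

*Choice of the intensities.* Take $\lambda_1=\lambda$ and $\lambda_2=\dots=\lambda_d=\lambda^k$. The configuration just treated has limit probability of exact order $\lambda^{k+kd}$ as $\lambda\to0$. Each untreated configuration has all $k_l\ge1$ and $k_2\ge2$, and either $k_1>k$ or $k_2+\dots+k_d>d$. Together, these have limit probability $O(\lambda^{k+kd+1})$. For small $\lambda$, we obtain $\liminf_i\mathbb P(\pi_{n_i}\le\alpha)>\alpha$. ∎

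### Fixed alternatives

Since $|\sin x|\le|x|$, we always have $\mathbb E^*T_n^P\le4\beta d$ and thus

$$c_n(\alpha)\le4\beta d/\alpha. \tag{6.15}$$

Put $\mathrm I(t)=\mathbb E\sin(t^\top X)$ and $\xi_n=\sqrt n\,S_n^{-1/2}\overline X_n$.

**Lemma 6.6.** *Let $\sigma_n\to\infty$, and suppose that $S_n/\sigma_n^2$, its inverse and $\xi_n$ are $O_{\mathbb P}(1)$. Then*

$$W_n=\sqrt n\,\mathrm I(S_n^{-1/2}t)\cos\frac{t^\top\xi_n}{\sqrt n}-t^\top\xi_n+o_{\mathbb P}(1),\qquad W_n^P=-\frac{t^\top}{\sqrt n}\sum_jU_jY_j+o_{\mathbb P}(1).$$

*Proof.* The averages of $\psi(S_n^{-1/2}X_j)$ and of $\psi(Y_j)$ tend to zero in probability. The second formula follows as in (6.2). Let $\mathrm R_n+\mathrm i\,\mathrm I_n$ be the empirical characteristic function of the $X_j$. Then

$$W_n=\sqrt n\,\mathrm I_n(S_n^{-1/2}t)\cos\frac{t^\top\xi_n}{\sqrt n}-\mathrm R_n(S_n^{-1/2}t)\sqrt n\sin\frac{t^\top\xi_n}{\sqrt n},$$

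and the subtracted term is $t^\top\xi_n+o_{\mathbb P}(1)$. If the eigenvalues of $S_n/\sigma_n^2$ lie in $[C^{-2},C^2]$, a change of variables gives

$$n\|(\mathrm I_n-\mathrm I)(S_n^{-1/2}t)\|_\gamma^2\le C^{2d}\,n\|(\mathrm I_n-\mathrm I)(Ct/\sigma_n)\|_\gamma^2 .$$

The right-hand side has expectation at most $C^{2d}\int\mathbb E\sin^2(Ct^\top X/\sigma_n)\,\mathrm d\gamma$, which tends to zero. ∎

**Proof of Theorem 4.1.** (a) Dyadic summation gives $\mathbb P(\|X\|>x)=o(x^{-2}\log x)$. In particular, the mean exists, and we take it to be zero. Truncation at $\sqrt{n\log n}$ yields $\|S_n\|=o_{\mathbb P}(\log n)$.

Next, $\det S_n$ is bounded away from zero in probability. Indeed, $S_n=(2n^2)^{-1}\sum_{i,j}(X_i-X_j)(X_i-X_j)^\top$ dominates the same sum restricted to observations in a large ball, and that sum has a positive definite limit.

Choose $\rho$ such that $\int_{\|u\|\le\rho}\mathrm I(u)^2\mathrm du>0$. Substituting $u=S_n^{-1/2}t$ gives

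$$T_n\gtrsim n\,(\det S_n)^{1/2}\,\mathrm e^{-a\rho^2\|S_n\|}\int_{\|u\|\le\rho}\Big(\frac1n\sum_j\sin\big(u^\top(X_j-\overline X_n)\big)\Big)^2\mathrm du .$$

The integral converges in probability to a positive limit. Hence $T_n\ge n^{1-o_{\mathbb P}(1)}$, and (6.15) completes the proof.

(b) Let $f_0$ be the density of the $d$-variate $t$-distribution with two degrees of freedom. Let $\phi\ne0$ be an even real Schwartz function with $|\phi|\le f_0$ whose Fourier transform is supported in the unit ball. For $b>1$, consider the density

$$f(x)=f_0(x)+\phi(x)\sin(bx_1).$$

Then $\mathrm I(t)=0$ for $\|t\|\le b-1$, so $\mathbb EX=0$. Since $f$ is not even, $H_0$ fails. The even part of $f$ is $f_0$, whence $\mathbb P(\|X\|>x)=O(x^{-2})$ and $\mathbb E[XX^\top\mathbf 1\{\|X\|\le x\}]\sim2\log x\cdot\mathrm I_d$.

Truncation at $\sqrt n\log\log n$, together with the Chebyshev inequality and the Lindeberg theorem, gives

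$$S_n/\log n\overset{\mathbb P}{\longrightarrow}\mathrm I_d,\qquad\xi_n\overset{\mathcal D}{\longrightarrow}\mathrm N(0,\mathrm I_d),\qquad\max_j\|Y_j\|=o_{\mathbb P}(\sqrt n).$$

With probability tending to one,

$$n\|\mathrm I(S_n^{-1/2}t)\|_\gamma^2\le n\,\gamma\big(\|t\|>(b-1)\sqrt{\log n}/2\big),$$

and this bound tends to zero if $b$ is large. By Lemma 6.6, $T_n/\beta$ converges in distribution to $\chi_d^2$. By the same lemma and the Lindeberg theorem, the conditional law of $T_n^P/\beta$ converges to $\chi^2_d$ in probability. The power thus tends to $\alpha$. ∎

**Proof of Proposition 5.1.** Write $X_j=X_j'+D_j$, where $X_j'$ is the symmetric stable variable if the stable component is chosen, and zero otherwise. The $D_j$ are centered with finite variance. The sum $n^{-1/\nu}\sum X_j'$ is $O_{\mathbb P}(1)$, and $n^{-2/\nu}\sum X_j'^2$ converges to a positive stable law. So Lemma 6.6 applies with $\sigma_n=n^{1/\nu-1/2}$.

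By (5.1), $|\mathrm I(u)|\lesssim|u|^{1+\nu}$ on $\mathbb R$, and $|\mathrm I(u)|\sim|u|^{1+\nu}/2$ at zero. The squared norm of the first term of $W_n$ in Lemma 6.6 is therefore, in probability, of exact order

$$n\sigma_n^{-2-2\nu}=n^{\nu-2/\nu}.$$

If $\nu>\sqrt2$, then $T_n\to\infty$ in probability, and (6.15) gives consistency.

If $\nu<\sqrt2$, this term vanishes. The sums $\sum D_j$, $\sum U_jD_j$ and $(\sum D_j^2)^{1/2}$ are $O_{\mathbb P}(\sqrt n)$ and hence negligible. With $w_j=X_j'/(\sum_iX_i'^2)^{1/2}$, we obtain

$$T_n=\beta\Big(\sum_jw_j\Big)^2+o_{\mathbb P}(1),\qquad T_n^P=\beta\Big(\sum_jU_jw_j\Big)^2+o_{\mathbb P}(1).$$

The leading terms have the same law given the $|X_j'|$. For each fixed $k$, the $k$-th largest $|w_j|$ is bounded away from zero in probability. By (6.6), the conditional probability that $\sum U_jw_j$ lies in an interval of length $o(1)$ tends to zero in probability, uniformly in the interval. The argument of Lemma 6.2 now shows that the power tends to $\alpha$. ∎
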